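# Competitive Uniformity Testing of Monotone Distributions from Constant to Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A genie who knows that a density on $(0,1)$ is either uniform or one specified monotone density needs at most $n$ samples to decide with error below $\epsilon$. We determine, up to absolute constants, how many *additional* samples a test needs in the worst case if it knows only that the density is monotone. Let $\ell=\ln(1/\epsilon)$ and $L=\ln(n/\ell)$. Whenever $\epsilon\le1/3$ and $n/\ell$ exceeds an absolute constant, the answer is
$$\Theta\Big(n\cdot\min\big\{(L/\ell)^{1/2},\,(L/\ell)^{2/3}\big\}\Big).$$
For constant error this is the $n\sqrt{\log n}$ bound of Acharya, Jafarpour, Orlitsky and Suresh. The exponent changes at polynomially small error. For error $e^{-cn}$, with $c$ a small constant, $\Theta(n^{1/3})$ additional samples are necessary and sufficient.

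## 1 INTRODUCTION

Someone looking for a trend rarely knows its shape. A failure rate may jump in the first week of use, creep up for years, or do a little of each. The investigator also rarely accepts being wrong one time in three. We ask what not knowing the shape costs when the answer must be reliable.

Let $\mathcal M$ be the set of monotone densities on $(0,1)$, increasing or decreasing, and let $u\equiv1$. A *test*, possibly randomized, maps independent samples to `uni` or `non`. It *separates* $f$ from $u$ if its error probability is below $\epsilon$ under each of them. Let $N^*_\epsilon(f)$ be the least number of samples with which some test separates $f$ from $u$. This is the complexity of a genie who knows $f$. Define
$$N_\epsilon(n)\stackrel{\rm def}{=}\min\big\{N:\text{ one test on $N$ samples separates from $u$ every $f\in\mathcal M$ with }N^*_\epsilon(f)\le n\big\}.$$

(Acharya et al., 2013) showed that $N_{1/3}(n)=\Theta(n\sqrt{\log n})$. They obtained smaller errors by majority vote. They also suggested that the resulting dependence on $\epsilon$ might disappear if the genie were held to the same error. We show that the factor $\sqrt{\log n}$ itself disappears, and find the rate at which it does so. Throughout,
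$$\ell\stackrel{\rm def}{=}\ln\frac1\epsilon,\qquad L\stackrel{\rm def}{=}\ln\frac n\ell,\qquad D\stackrel{\rm def}{=}\ell^{1/3}L^{2/3}.$$
Two informal examples explain these quantities.

**Example 1.** *Let $f$ equal $1+\delta$ on the left half of the interval and $1-\delta$ on the right half. For small $\delta$, the genie's error decays roughly as $e^{-n\delta^2/8}$. Once the error has reached $e^{-\ell}$, another factor of $e$ costs about $n/\ell$ samples.*

**Example 2.** *Suppose there are $M$ candidates for $f$. Trying all of them multiplies the error under $u$ by at most $M$, which at the above rate costs $\mathcal O(n\ln M/\ell)$ samples. A monotone density can spread its deviation from $u$ over about $L$ dyadic scales. Each scale then has room for about $(\ell/L)^{1/3}$ detectable bumps that preserve monotonicity. This suggests $\ln M\approx D$ and a cost of $nD/\ell=n(L/\ell)^{2/3}$.*

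Our main result, proved in Theorems 9 and 13, is that this count is right for $\ell\ge L$, and that a different exponent applies for $\ell\le L$. There is an absolute constant $C_0$ such that for all $\epsilon\le1/3$ and $n\ge C_0\ell$,
$$
N_\epsilon(n)-n=\begin{cases}\Theta\big(n\,(L/\ell)^{1/2}\big)&\text{if }\ell\le L,\\[2pt] \Theta\big(n\,(L/\ell)^{2/3}\big)&\text{if }\ell\ge L.\end{cases}\tag{1}
$$
The implied constants are absolute. In particular, let $n\to\infty$ with $\epsilon=\epsilon(n)$ in this range.

- A test can stay within a constant factor of the genie if and only if $\epsilon\le n^{-\Omega(1)}$.
- A test can use only $(1+o(1))n$ samples if and only if $\epsilon$ decays faster than every power of $n$.
- If $\epsilon=e^{-cn}$ for a fixed $0<c\le1/C_0$, then $N_\epsilon(n)=n+\Theta(n^{1/3})$.

We make two remarks. First, for $\ell\gg L$, Equation (1) describes a lower-order term of $N_\epsilon(n)$. Dyadic binning, majority votes and Hellinger bounds on the genie each lose a constant factor, so they cannot detect this term. We use a constrained likelihood-ratio test instead, and analyze it through the exact law of the least concave majorant. The lower bound is a sphere-packing argument in the cone of monotone functions.

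Second, a test with a fixed sample size need not be told $n$, since it can use the largest $n$ that its samples allow. Choosing the sample size does require $n$. Theorem 14 shows that for error $1/3$, a sequential test can serve all $n$ at once with $\mathcal O(n\sqrt{\log n\log\log n})$ samples, and that this order cannot be improved.

## 2 RELATED WORKS

The closest work is (Acharya et al., 2013), whose bins and staircase distributions we reuse for the first line of (1). (Woodroofe and Sun, 1999) studied penalized likelihood-ratio tests for the same hypotheses. (Wei et al., 2019) showed that at constant error, the squared testing radius of the Gaussian monotone cone in $\mathbb R^d$ is of order $\sqrt{\log d}$.

High-confidence testing has mostly been studied for alternatives at a given $\ell_1$ distance. (Diakonikolas et al., 2018) found the sample complexity of discrete uniformity testing at every error level, and (Gupta and Price, 2022) found sharp leading constants. Recent results include (Kim, 2026) for Hölder densities and (Tilt and Hide, 2026) for identity testing. (Blanc et al., 2025) gave a competitive analysis of uniformity testing without shape constraints.

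In information theory, (Hoeffding, 1965) showed that on a fixed finite alphabet, one test attains the optimal error exponent against every alternative. (Feder and Merhav, 2002) developed a competitive theory of such exponents. Equation (1) quantifies the approach to the optimal exponent for an infinite-dimensional class, uniformly over alternatives that may depend on $n$.

Several of our tools are classical. The law of the concave majorant goes back to Sparre Andersen; see (Groeneboom and Pyke, 1983). The integral of a maximized likelihood is due to (Shtarkov, 1987). Cube-root rates for monotone distributions are known in estimation (Birgé, 1987), where perturbations like ours are used, and in compression (Shamir, 2013; Acharya et al., 2014). Our changes of measure follow (Shannon et al., 1967), and the disjoint-windows argument of Section 6 follows (Farrell, 1964).

## 3 PRELIMINARIES

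Unnumbered constants $c,C$ are positive, absolute, and may change between occurrences. We do not optimize them. We write $\|\cdot\|$ for the $L^2(0,1)$ norm and $P_f$ for probability when sampling from $f$. Since $L\ge\ln C_0$, we may assume that $L$ exceeds any given absolute constant.

### 3.1 Error bounds

Define
$$H^2(f)=\int(\sqrt f-1)^2,\qquad \psi_f(s)=\ln\int f^s,\qquad \mathrm{Ch}(f)=-\inf_{0<s<1}\psi_f(s).$$
The last quantity is the Chernoff information. If $f\neq u$ is bounded away from zero, then $\psi_f$ is continuous and strictly convex on $[0,1]$ and vanishes at both ends. Its minimum is then attained in $(0,1)$.

Let $S=\sum_{j\le n}\ln f(X_j)$. The least possible sum of the two error probabilities is $E_u\min(1,e^S)$, and
$$E_u\min(1,e^S)\le e^{-n\,\mathrm{Ch}(f)}\le e^{-nH^2(f)/2}.\tag{2}$$
We also use the following consequence of $\ln x\le x-1$:
$$y\ln(y/z)-y+z\ge(\sqrt y-\sqrt z)^2.\tag{3}$$

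### 3.2 Sums near their mean

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be i.i.d. with mean zero and values in $[-b',b]$, where $0<b'\le b$. If their sum $Y$ has variance $\sigma^2$, then*
$$P(-50b\le Y\le b')\ge\min(1/30,\ b/\sigma).$$

*Proof.* Suppose $\sigma\ge10b$. By the Berry–Esseen theorem, the distribution function of $Y/\sigma$ is within $b/\sigma$ of the standard normal one. Hence
$$P(-10b<Y\le0)\ge0.34\cdot\frac{10b}\sigma-\frac{2b}\sigma\ge \frac b\sigma.$$

Now suppose $\sigma<10b$. (Feige, 2006) showed that a sum of independent nonnegative variables, each of mean at most one, is below its mean plus one with probability at least $1/13$. Applied to the variables $1+Y_j/b'$, this gives $P(Y\le b')\ge1/13$. Chebyshev's inequality gives $P(Y<-50b)\le1/25$, and $1/13-1/25>1/30$. □

### 3.3 The concave majorant

Let $\hat f$ be the derivative of the least concave majorant of the empirical distribution function of $N$ samples. It is a step density with positive heights $y_1>\dots>y_r$, followed by a piece of height zero. If the piece of height $y_a$ contains $j_a$ samples, its length is $x_a=j_a/(Ny_a)$. The counts satisfy $\sum_a j_a=N$. Put
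$$w_j=\frac{j^je^{-j}}{j!}\le\frac1{\sqrt{2\pi j}}.$$

**Lemma 4.** *Under $u$, the law of these counts and heights, on the set of feasible values, is*
$$\frac{N!\,e^N}{N^N}\prod_{a=1}^r w_{j_a}\,y_a^{-j_a}\,\frac{dy_a}{y_a}.$$

*Proof.* The first $N$ spacings of the ordered sample have constant density $N!$. A division of the spacings into consecutive groups gives the faces of the majorant exactly when the chord slopes decrease and each group stays below its chord.

The vectors of $j$ spacings with sum in $dx$ have volume $x^{j-1}dx/(j-1)!$. For almost every such vector, exactly one of its $j$ cyclic shifts stays below the chord. The law is therefore $N!\prod_a x_a^{j_a-1}dx_a/j_a!$. Now substitute $x_a=j_a/(Ny_a)$. □

## 4 UPPER BOUND

### 4.1 Tests

Our main test is designed for $\ell\gg L$. The likelihood maximized over all of $\mathcal M$ has infinite mean under $u$, because a density can spike at an endpoint. We therefore grade the densities by their moments. For an integer $i\ge1$, let
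$$\mathcal Q_i(\eta)\stackrel{\rm def}{=}\Big\{q\in\mathcal M:\int q^{1+1/i}\le1+\eta\Big\},\qquad \Lambda_i\stackrel{\rm def}{=}\sup_{q\in\mathcal Q_i(\eta)}\prod_{j=1}^Nq(X_j).$$
Classes that allow taller spikes receive higher thresholds. The constant $C_1$ below is chosen in Section 4.3.

> **Test $t_{\rm lr}$**
> **Input:** $N$ samples, where $n\le N\le2n$
> set $\eta=4\ell/n$
> **if** $\ln\Lambda_i>\ell+C_1iD$ for some $i\ge1$, return `non`
> **else** return `uni`

For $\ell=\mathcal O(L)$ we can afford to lose constant factors, and a binned test suffices. Let $m\ge4$ be a power of two. Cut $(0,1)$ at $1/m,2/m,4/m,\dots,1/2$ and at the mirror images of these points. This gives $k=2\log_2m$ bins.

> **Test $t_{\rm bin}$**
> **Input:** $8m$ samples
> form two batches of independent $\mathrm{poi}(m)$ sizes; if the samples run out, return `uni`
> let $\nu_i,\nu_i'$ be the counts of the two batches in bin $i$, and let $e_i=E_u\sqrt{\nu_i}$
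> **if** $\sum_i(\sqrt{\nu_i}-e_i)(\sqrt{\nu'_i}-e_i)>C(\sqrt{k\ell}+\ell)$, return `non`
> **else** return `uni`

### 4.2 Bounds on sample complexity

We need two lower bounds on what the genie requires. The first is accurate up to a constant factor.

**Lemma 5.** *If $\epsilon\le1/3$, $n\ge\ell$ and $N^*_\epsilon(f)\le n$, then $H^2(f)\ge\ell/(20n)$.*

*Proof.* The two laws of $n$ samples are at total variation distance at least $1-2\epsilon$. Their Bhattacharyya coefficient $(1-H^2(f)/2)^n$ is therefore at most $2\sqrt{\epsilon(1-\epsilon)}\le\epsilon^{1/20}$. So $H^2(f)/2\ge1-e^{-\ell/(20n)}\ge\ell/(40n)$. □

The second shows that the Chernoff bound is tight up to a power of $\ell$. Uniformity in $f$ is essential here, because the optimal tilt can be arbitrarily close to $0$ or $1$.

**Lemma 6.** *Let $\ell$ exceed a sufficiently large absolute constant and let $n\ge\ell$. If $f$ is bounded away from zero and $N^*_\epsilon(f)\le n$, then*
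$$n\,\mathrm{Ch}(f)\ge\ell-301\ln\ell.$$

*Proof.* Write $h=\mathrm{Ch}(f)$. We may assume $nh\le\ell$, so $h\le1$. Let $s$ minimize $\psi_f$ and put $\theta=1-s$. Sample from the density $e^hf^s$ and let $Z=\ln f(X)$. Then
$$EZ=0,\qquad Ee^{\theta Z}=Ee^{-sZ}=e^h.$$
For the sum $S$ of $n$ independent copies of $Z$, a change of measure gives
$$2\epsilon\ge e^{-nh}\,E\min(e^{-sS},e^{\theta S}).\tag{4}$$
These relations are unchanged when $(Z,s,\theta)$ is replaced by $(-Z,\theta,s)$. We may therefore assume $\theta\le1/2\le s$.

Let $V=\max(\theta Z,-sZ)$ and $\rho(z)=e^z-1-z$. Then
$$E\rho(V)\le E\rho(\theta Z)+E\rho(-sZ)=2(e^h-1)\le4h.$$
With $b=2\ln\ell$, it follows that
$$nEV^2\le8\ell,\qquad nE[V;V>b]\le\frac{4\ell b}{\rho(b)}\le\frac18.$$
Thus all $n$ copies of $V$ are at most $b$ with probability at least $7/8$. Condition on this event. The summands remain i.i.d.

Let $\mu$ be the conditional mean of $S$. Since $EZ=0$, $-Z\le2V$ and $\theta Z\le V$, we have $\mu\le1$ and $\theta\mu\ge-1$. The centered summands $\theta(Z-\mu/n)$ lie in $[-3\theta b,3b]$. Since $|\theta Z|\le V$, their total variance is at most $16\ell$. By Lemma 3, with conditional probability at least $1/(30\sqrt\ell)$,
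$$\theta S\ge-150b-1\qquad\text{and}\qquad S\le3b+1.$$
Substituting in (4) gives $2\epsilon\ge c\,e^{-nh}\ell^{-300.5}$, and the lemma follows. □

### 4.3 Proof of competitiveness

The next lemma controls the error of $t_{\rm lr}$ under $u$.

**Lemma 7.** *For all $i\ge1$, $0<\eta\le1/e$ and $0<\tau\le1$,*
$$\ln E_u\Lambda_i\le\ln(2e\sqrt N)+2i\tau N\eta+\frac{C}{\sqrt\tau}\Big(\ln\frac1\eta+i\Big).$$

*Proof.* At the cost of a factor of 2, we consider only nonincreasing $q$. Define
$$\pi(z)=iz^{1+1/i}-(i+1)z+1,\qquad \kappa(y)=\frac1y\inf_{z>0}\Big[y\ln\frac yz-y+z+\tau\pi(z)\Big].$$
By $z^{1/i}\ge1+(\ln z)/i$ and (3), we have $\pi(z)\ge(\sqrt z-1)^2$. Every $q\in\mathcal Q_i(\eta)$ satisfies $\int\pi(q)\le i\eta$.

The majorant lies above the empirical distribution function and $\ln q$ is nonincreasing. Hence $\sum_j\ln q(X_j)\le N\int\hat f\ln q$, and
$$
\begin{aligned}
\sum_a j_a\ln y_a-\sum_j\ln q(X_j)&\ge N\int\Big[\hat f\ln\frac{\hat f}q-\hat f+q+\tau\pi(q)\Big]-i\tau N\eta\\
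&\ge\sum_aj_a\kappa(y_a)-i\tau N\eta.
\end{aligned}
$$
The last step drops the piece where $\hat f=0$, on which the integrand is nonnegative. Using $\sum_aj_a=N$, we obtain
$$\sup_q\prod_jq(X_j)\le e^{2i\tau N\eta}\prod_ay_a^{j_a}\,e^{-j_a(\kappa(y_a)+\tau\eta/2)}.$$

Integrate this against the law in Lemma 4. The powers $y_a^{j_a}$ cancel, and $N!e^N/N^N\le e\sqrt N$. Drop all feasibility constraints except the ordering of the $r$ heights, which contributes a factor $1/r!$. Summing over $r$ gives
$$E_u\Lambda_i\le2e\sqrt N\exp\Big(2i\tau N\eta+\int_{-\infty}^\infty A\big(\kappa(e^v)+\tau\eta/2\big)\,dv\Big),$$
where
$$A(x)=\sum_{j\ge1}w_je^{-jx}\le\min\Big\{\frac1{\sqrt{2x}},\ \frac1{e^x-1}\Big\}.$$
It remains to bound the integral.

**The range $v\le8i$.** By (3), the bracket defining $\kappa$ is at least
$$(\sqrt y-\sqrt z)^2+\tau(\sqrt z-1)^2\ge\tfrac\tau2(\sqrt y-1)^2.$$
This range therefore contributes at most
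$$\frac1{\sqrt\tau}\int_{-\infty}^{8i}\frac{dv}{\sqrt{(1-e^{-v/2})^2+\eta}}.$$
The parts of the last integral over $v\le-1$, $|v|\le1$ and $1\le v\le8i$ are $\mathcal O(1)$, $\mathcal O(\ln\frac1\eta)$ and $\mathcal O(i)$ respectively.

**The range $v\ge8i$.** Write $y=e^v$ and $z=e^{v-x}$. If $x\ge v/(4i)$, the first three terms of the bracket, divided by $y$, equal $x-1+e^{-x}\ge v/(8i)$. If $x<v/(4i)$, then $z^{1/i}\ge e^6$, so
$$\frac{\pi(z)}y\ge \frac{z^{1+1/i}}{2y}\ge\frac12e^{v/(2i)}.$$
Thus $\kappa(e^v)\ge\min\{v/(8i),\ \frac\tau2e^{v/(2i)}\}$. This range contributes at most
$$\int_{8i}^\infty\Big(\frac1{e^{v/(8i)}-1}+\frac{e^{-v/(4i)}}{\sqrt\tau}\Big)dv\le\frac{Ci}{\sqrt\tau}.\qquad\square$$

Next we analyze the binned test.

**Lemma 8.** *Let $\epsilon\le1/3$ and $m\ge\ell$. For suitable absolute constants, $t_{\rm bin}$ separates from $u$ every $f\in\mathcal M$ with $mH^2(f)\ge C(\sqrt{\ell\ln m}+\ell)$.*

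*Proof.* Let $\lambda_i\ge1$ and $\lambda'_i$ be the mean counts in bin $i$ under $u$ and $f$, and put $d_i=\sqrt{\lambda'_i}-\sqrt{\lambda_i}$.

On an interior bin, $f$ lies between its averages on the two neighboring bins, and each neighbor is at least half as long. That bin contributes at most $2(d_{i-1}^2+d_{i+1}^2)$ to $mH^2(f)$. An end bin contributes at most $\lambda'_i+1\le3+2d_i^2$. Hence $mH^2(f)\le6+6\sum_id_i^2$.

For $\nu\sim\mathrm{poi}(\lambda)$, Jensen's inequality gives
$$\frac d{d\lambda}E\sqrt\nu=E(\sqrt{\nu+1}-\sqrt\nu)\ge\frac1{2\sqrt{\lambda+1}}.$$
So $\mu_i=E_f\sqrt{\nu_i}-e_i$ satisfies $|\mu_i|\ge|\sqrt{\lambda_i'+1}-\sqrt{\lambda_i+1}|\ge|d_i|/3$. Consequently
$$\Delta\stackrel{\rm def}{=}\sum_i\mu_i^2\ge\frac{mH^2(f)-6}{54}.$$

The Poisson Chernoff bound and (3) give $P(|\sqrt\nu-\sqrt\lambda|\ge x)\le2e^{-x^2}$. The statistic is therefore $\sum_i(\mu_i+\xi_i)(\mu_i+\xi_i')$, where the $\xi_i,\xi_i'$ are independent, centered, and sub-Gaussian with an absolute constant. Apply Hoeffding's inequality to the linear terms and Bernstein's inequality to the sub-exponential products $\xi_i\xi_i'$. With probability at least $1-\epsilon/2$, the statistic differs from $\Delta$ by at most
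$$C(\sqrt{\Delta\ell}+\sqrt{k\ell}+\ell)\le\Delta/2+C'(\sqrt{k\ell}+\ell).$$

Take the last term as the threshold. Under $u$ we have $\Delta=0$. Under $f$, the hypothesis makes $\Delta$ exceed four times the threshold. Finally, the samples run out with probability at most $e^{-2m}<\epsilon/2$. □

**Theorem 9.** *For $\epsilon\le1/3$ and $n\ge C_0\ell$,*
$$N_\epsilon(n)-n\le Cn\min\{(L/\ell)^{1/2},(L/\ell)^{2/3}\}.$$

*Proof.* We first fix the constants. Suppose $L\le\ell$ and $N\le2n$. Apply Lemma 7 with $\eta=4\ell/n$ and $\tau=(L/\ell)^{2/3}$. Then $\tau\ell=L/\sqrt\tau=D$ and $\ln N\le L+\ln(2\ell)=\mathcal O(D)$. Hence, for an absolute constant $C_1$,
$$\ln E_u\Lambda_i\le(C_1-1)iD\qquad\text{for all }i\ge1.\tag{5}$$
Let $C_2=2C_1+2000$, and let $c_1\le C_2^{-3/2}$ be a sufficiently small constant.

**The case $L\le c_1\ell$.** Here $\ell\ge1/c_1$ is large. Run $t_{\rm lr}$ with $N=n+\lceil C_2nD/\ell\rceil\le2n$. By (5) and Markov's inequality, its error under $u$ is at most $\epsilon\sum_{i\ge1}e^{-iD}<\epsilon$.

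Put $h=(\ell-301\ln\ell)/n\ge\ell/(2n)$. Since $\ln\ell\le3D$,
$$Nh\ge\ell-903D+C_2D/2>\ell+C_1D.\tag{6}$$

Let $f\in\mathcal M$ satisfy $N_\epsilon^*(f)\le n$, and set $f_a=(1-a)f+a$. The genie's errors are strictly below $\epsilon$, so $N^*_\epsilon(f_a)\le n$ for small $a>0$. For such $a$, Lemma 6 gives $\mathrm{Ch}(f_a)\ge h$. Since $\mathrm{Ch}(f_1)=0$, by continuity we can fix $a>0$ with $\mathrm{Ch}(f_a)=h$.

Let $s$ minimize $\psi_{f_a}$, and define
$$q=e^hf_a^s,\qquad\lambda=\frac{1-s}s,\qquad i=\lceil1/\lambda\rceil.$$
Then $q\in\mathcal M$, $(1-s)i\le1$, and
$$\int q^{1+\lambda}=e^{(1+\lambda)h},\qquad\int f_a\,q^{-\lambda}=e^{-(1+\lambda)h}.$$
The function $x\mapsto\ln\int q^{1+x}$ is convex and vanishes at zero, and $1/i\le\lambda$. Hence
$$\ln\int q^{1+1/i}\le\frac{(1+\lambda)h}{i\lambda}\le2h,$$
so $q\in\mathcal Q_i(\eta)$.

The functions $f$ and $q^{-\lambda}$ are monotone in opposite directions. Thus $\int fq^{-\lambda}\le\int q^{-\lambda}$, which implies $\int fq^{-\lambda}\le\int f_aq^{-\lambda}$. If the test returns `uni`, then $\prod_jq(X_j)\le e^{\ell+C_1iD}$. Markov's inequality for $\prod_j q(X_j)^{-\lambda}$ now gives
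$$
\begin{aligned}
P_f(\texttt{uni})&\le \exp\big(\lambda(\ell+C_1iD)-(1+\lambda)Nh\big)\\
&=\epsilon\,\exp\big(-(1+\lambda)\,[\,Nh-\ell-(1-s)iC_1D\,]\big).
\end{aligned}
$$
This is below $\epsilon$ by (6) and $(1-s)i\le1$. The number of additional samples is $\mathcal O(nD/\ell)=\mathcal O(n(L/\ell)^{2/3})$.

**The case $L>c_1\ell$.** Here $\ln n=\mathcal O(L)$ and $\ell=\mathcal O(\sqrt{L\ell})$. Let $m$ be the least power of two above $Bn\sqrt{L/\ell}$. Lemma 5 gives $mH^2(f)\ge B\sqrt{L\ell}/20$, while $\ln m=\mathcal O(L+\ln B)$. For a large constant $B$, Lemma 8 applies, so $N_\epsilon(n)=\mathcal O(n\sqrt{L/\ell})$. This suffices because $L/\ell$ is bounded below. □

## 5 LOWER BOUND

We use two families of alternatives. For $\ell\ll L$, we use staircases whose mixture is close to uniform. For $\ell=\Omega(L)$, we use densities that are easy to tell apart, which forces a test to divide its allowed error under $u$ among them. A test's random seed is treated as part of its sample.

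### 5.1 Staircases

This family is a variant of the one in (Acharya et al., 2013), with the number of steps left free. Let $\phi_j$ equal $2^j$ on $(0,1/(1+4^j))$ and $-2^{-j}$ elsewhere. Then $\int\phi_j=0$ and $\int\phi_i\phi_j=2^{-|i-j|}$.

Split $\{1,\dots,mb\}$ into $m$ groups of size $b$. Choose $j_r$ uniformly from the $r$th group, independently over $r$, and set
$$f=1+\gamma\sum_{r=1}^m\phi_{j_r}.$$

**Lemma 10.** *Suppose $0<\gamma2^{mb+1}\le1/2$. Every such $f$ is in $\mathcal M$ and satisfies $m\gamma^2/5\le H^2(f)\le3m\gamma^2$. If also $N\gamma^2\le1/3$, then for every event $\mathcal A$ determined by $N$ samples, the average of $P_f(\mathcal A)$ over the family is at most $e^{m/b}\sqrt{P_u(\mathcal A)}$.*

*Proof.* The first claim follows from $|f-1|\le1/2$ and $m\gamma^2\le\|f-1\|^2\le3m\gamma^2$.

Let $f'$ be an independent copy of $f$, with indices $j'_r$, and put $G(j)=\sum_r2^{-|j-j'_r|}$. Then $G\le3$ and $\sum_jG(j)\le3m$. Under $u$, the second moment of the mixture's likelihood ratio is
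$$E\Big(\int ff'\Big)^N\le E\prod_re^{G(j_r)/3}\le E\prod_r\Big(1+\frac23G(j_r)\Big)\le e^{2m/b}.$$
The last step conditions on $f'$ and uses the independence of the $j_r$. The second claim now follows from the Cauchy–Schwarz inequality. □

**Lemma 11.** *There is an absolute constant $K\ge1$ such that if $\epsilon\le1/3$ and $L\ge K\ell$, then $N_\epsilon(n)-n\ge cn\sqrt{L/\ell}$.*

*Proof.* Take
$$b=\lceil2\sqrt{L/\ell}\rceil,\qquad m=\lfloor L/(4b)\rfloor,\qquad\gamma^2=\frac{20\ell}{nm}.$$
For large $K$ we have $m\ge\sqrt{L\ell}/24$ and $m/b\le\ell/16$. Also $\gamma2^{mb+1}\le Ce^{-L/2}2^{L/4}\le1/2$. Every member of the family has $H^2(f)\ge4\ell/n$, so $N^*_\epsilon(f)\le n$ by (2).

Suppose a test on $N\le nm/(60\ell)$ samples separated all of them from $u$. Lemma 10 would give
$$2/3\le1-\epsilon\le\epsilon^{7/16}\le3^{-7/16}<2/3.$$
Hence $N_\epsilon(n)\ge n\sqrt{L/\ell}/1440$. For large $K$ this is at least $2n$, and the lemma follows. □

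### 5.2 Sphere packing

We first pack the unit sphere of the monotone cone.

**Lemma 12.** *For all integers $k,p\ge1$, there are $\lceil e^{kp/8}\rceil$ nonincreasing functions $g$ on $(0,1)$ such that*
$$\int g=0,\qquad\|g\|=1,\qquad\|g\|_\infty\le C2^{k/2},$$
*and any two of them satisfy $\|g-g'\|^2\ge c/p^2$.*

*Proof.* Let $h$ interpolate linearly between the values $h(2^{-j})=2^{j/2}$ for $0\le j\le k$, and let it be constant on $(0,2^{-k}]$. Its slope on $[2^{-j},2^{1-j}]$ is $-\beta_j$, where $\beta_j=(1-2^{-1/2})2^{3j/2}$. Split this interval into $p$ cells of width $v_j=2^{-j}/p$.

The function $\xi(z)=(\cos2\pi z-\cos4\pi z)/(6\pi)$ vanishes at $0$ and $1$, has $|\xi'|\le1$, and is orthogonal to linear functions on $[0,1]$. On each cell $[x_0,x_0+v_j]$, add to $h$ the bump
$$\pm\,\beta_jv_j\,\xi\big((x-x_0)/v_j\big).$$
Every choice of the $kp$ signs gives a nonincreasing function with values in $[1,2^{k/2}]$.

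The bumps are orthogonal to each other, to $1$, and to $h$. They all have squared norm $\beta_j^2v_j^3\|\xi\|^2=c/p^3$. So all the perturbed functions have the same mean and the same variance. This variance lies between $c$ and $Ck$, because $h$ is a fixed nonconstant function on $[1/2,1]$ and $\int h^2\le k+1$.

The Gilbert–Varshamov bound gives at least $e^{kp/8}$ sign vectors at pairwise Hamming distance at least $kp/4$. The corresponding functions are at squared distance at least $ck/p^2$ from each other. Centering and normalizing them proves the lemma. □

**Theorem 13.** *For $\epsilon\le1/3$ and $n\ge C_0\ell$,*
$$N_\epsilon(n)-n\ge cn\min\{(L/\ell)^{1/2},(L/\ell)^{2/3}\}.$$

*Proof.* By Lemma 11 we may assume $L<K\ell$, so $\ell$ is large as well. The claim is immediate if $N_\epsilon(n)>2n$. Otherwise, fix a successful test on $N=\max(n,N_\epsilon(n))\le2n$ samples.

**The alternatives.** We choose a small absolute constant $\delta$ below, and then take $C_0$ large in terms of $\delta$. Set
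$$k=\lfloor\delta^3L/K\rfloor,\qquad p=\lfloor\delta(\ell/k)^{1/3}\rfloor,\qquad\Gamma=kp/16.$$
Then $k,p\ge1$, and for some $c_\delta>0$,
$$c_\delta D\le\Gamma\le\delta^3\ell/p^2.\tag{7}$$
Take the $M=\lceil e^{2\Gamma}\rceil$ functions of Lemma 12.

Let $a_0=\sqrt{\ell/n}=e^{-L/2}$. Since $k\le L$, the quantity $a_0\|g\|_\infty$ tends to zero as $L$ grows. For $0\le a\le3a_0$, the densities proportional to $e^{ag}$, and their normalized geometric mixtures, therefore take values in $[0.99,1.01]$. Variances under these densities are within the same factors of variances under $u$.

In particular, $f\propto e^{ag}$ satisfies $0.99a^2\le\psi_f''\le1.01a^2$ on $[0,1]$. Since $\psi_f(0)=\psi_f(1)=0$,
$$0.99\,\frac{a^2}8\le\mathrm{Ch}(f)\le1.01\,\frac{a^2}8,\qquad\big|\psi_f'(s)-a^2(s-\tfrac12)\big|\le0.01a^2.\tag{8}$$
For each $g$, choose $a_g$ so that $f_g\propto e^{a_gg}$ has Chernoff information exactly $h=(\ell+1)/n$. By (8), $7a_0^2\le a_g^2\le9a_0^2$. By (2), $N^*_\epsilon(f_g)\le n$.

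Next choose $s_g$ with $N\psi'_{f_g}(s_g)=\Gamma$. By (7) and (8), such an $s_g$ exists in $[1/4,3/4]$. Define $q_g\propto f_g^{s_g}\propto e^{\alpha_gg}$, where $\alpha_g=s_ga_g\ge a_0/2$.

**Telling the $q_g$ apart.** Because $\|g\|=\|g'\|=1$,
$$\|\alpha_gg-\alpha_{g'}g'\|^2\ge\alpha_g\alpha_{g'}\|g-g'\|^2\ge\frac{c\,\ell}{np^2}.$$
The function $z\mapsto\ln\int q_g^{1-z}q_{g'}^z$ vanishes at $0$ and $1$. Its second derivative is at least $0.99$ times the left side above. Hence
$$\Big(\int\sqrt{q_gq_{g'}}\Big)^N\le e^{-c\ell/p^2}\le e^{-4\Gamma},$$
where the last step uses (7) and fixes $\delta$.

Partition the sample space into regions $\mathcal R_g$ according to which $q_g$ has the largest likelihood. A union bound gives
$$P_{q_g}(\mathcal R_g^c)\le(M-1)e^{-4\Gamma}\le e^{-2\Gamma}.$$
The regions are disjoint, so some $g$ satisfies
$$P_u(\{\texttt{non}\}\cap\mathcal R_g)\le\epsilon/M\le\epsilon e^{-2\Gamma}.$$
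Fix this $g$ and drop it from the subscripts.

**Change of measure.** Under $q$, the sum $S=\sum_{j\le N}\ln f(X_j)$ has mean $\Gamma$ and variance at most $19\ell$. Its centered summands lie in $[-1,1]$. By Lemma 3, the event
$$\mathcal E=\{\Gamma-50\le S\le\Gamma+1\}$$
has $P_q(\mathcal E)\ge1/(30\sqrt\ell)$. Since $-\psi_f(s)\le h$, on $\mathcal E$ we have
$$\frac{dP_q}{dP_u}=e^{sS-N\psi_f(s)}\le e^{Nh+\Gamma+1},\qquad\frac{dP_q}{dP_f}=e^{-(1-s)S-N\psi_f(s)}\le e^{Nh-\Gamma/4+50}.$$
Use the first bound on the part of $\mathcal E\cap\mathcal R$ where the test returns `non`, and the second on the part where it returns `uni`. This gives
$$\frac1{30\sqrt\ell}-e^{-2\Gamma}\le P_q(\mathcal E\cap\mathcal R)\le\epsilon\, e^{Nh}\big(e^{-\Gamma+1}+e^{-\Gamma/4+50}\big).$$

By (7), $\Gamma\ge c_\delta\ell^{1/3}L^{2/3}$. When $C_0$ is large, this exceeds any fixed multiple of $1+\ln\ell$. Taking logarithms therefore yields $Nh\ge\ell+1+\Gamma/8$. Since $nh=\ell+1$,
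$$N-n\ge\frac{n\Gamma}{8(\ell+1)}\ge c\,n\,(L/\ell)^{2/3}.$$
In particular $N>n$, so $N=N_\epsilon(n)$. □

## 6 SEQUENTIAL TESTS

A sequential test is a stopping time $T$ at which it declares `non`. Call it *valid* if $P_u(T<\infty)\le1/3$. Its *deadline* $d(n)$ is the least $N$ such that $P_f(T\le N)\ge2/3$ for every $f\in\mathcal M$ with $N^*_{1/3}(f)\le n$.

**Theorem 14.** *Some valid test has $d(n)=\mathcal O(n\sqrt{\log n\log\log n})$. No valid test has $d(n)=o(n\sqrt{\log n\log\log n})$.*

*Proof.* For $j=2,3,\dots$, run $t_{\rm bin}$ on fresh samples with $m=2^j$ and $\epsilon=1/(3j^2)$, and stop at the first `non`. These errors sum to less than $1/3$, so the test is valid. By Lemmas 5 and 8, stage $j$ returns `non` with probability at least $2/3$ once $2^j\ge Cn\sqrt{j\ln j}$. This proves the first claim.

Now suppose that a valid test has $d(n)=o(n\sqrt{\log n\log\log n})$. Let $N_j=j!$ and $\mathcal A_j=\{N_{j-1}<T\le N_j\}$. These events are disjoint, so $P_u(\mathcal A_j)\le1/j$ for infinitely many $j$. For such $j$, use the family of Lemma 10 with
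$$k=\tfrac14\ln N_j,\qquad b=\lceil2\sqrt{k/\ln j}\rceil,\qquad m=\lfloor k/b\rfloor,\qquad\gamma^2=\frac1{3N_j}.$$
Its hypotheses hold for large $j$. Moreover,
$$m/b\le\tfrac14\ln j,\qquad m=\Theta\big(\sqrt{\ln N_j\ln\ln N_j}\big)=o(j).$$

By (2), every member $f$ has $N^*_{1/3}(f)\le n_j\stackrel{\rm def}{=}\lceil45N_j/m\rceil$. Our assumption gives $d(n_j)\le N_j$ for large $j$, so $P_f(T\le N_j)\ge2/3$.

Also $N_{j-1}H^2(f)\le m/j\to0$. The laws of the first $N_{j-1}$ samples under $f$ and $u$ are therefore at total variation distance $o(1)$, and $P_f(T\le N_{j-1})\le1/3+o(1)$.

Thus $P_f(\mathcal A_j)\ge1/3-o(1)$ for every member of the family. But Lemma 10 bounds the average of these probabilities by $j^{1/4}\cdot j^{-1/2}\to0$, a contradiction. □
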